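# The optimal accumulated residual in smooth nonconvex games whose dependencies are acyclic

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one optimization problem supplies the data of another, progress on the first may destroy the work done on the second. We determine the price of this interference in games whose costs are bounded, Lipschitz, and have Lipschitz gradients, on closed convex sets of arbitrary dimension and diameter. Every evaluated point counts as played, and is charged its squared first-order equilibrium residual. If the dependency graph is acyclic and its longest path has $m$ players, the minimax total charge after $K$ evaluations is $\Theta(K^{\rho_m})$, where $\rho_1=0$, $\rho_2=1/3$, and $\rho_{m+2}=2/(5-\rho_m)$. The constants depend only on the number of players, and $\rho_m$ increases to $(5-\sqrt{17})/2\approx0.438$. A centrally coordinated, recursive Inexact Restoration method attains this rate, and no randomized first-order algorithm improves it. For $m\ge2$, solving the problems one after another gives the exponent $1/2$, and simultaneous gradient play gives $1-2^{1-m}$.

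**Key words:** Inexact Restoration, Nash equilibrium, local regret, worst-case complexity, lower bounds.

**2020 Mathematics Subject Classification:** 90C26, 90C60, 91A10, 65K05.

## 1 Introduction

The first-order complexity of minimizing one smooth nonconvex function is well understood. The projected gradient method achieves a stationarity tolerance $\eta$ in $O(\eta^{-2})$ iterations, and this order is optimal in high dimension [6]. The upper bound comes from a stronger fact: the squared residuals have a bounded sum along the whole infinite run. Thus, the method needs no prescribed tolerance, and only finitely many iterates violate any given one.

Birgin, Krejić, and Martínez [4] obtained guarantees of this stronger kind for minimizing $f(x,y)$ with respect to $x$ while an inaccuracy measure $h(y)$ is driven to zero. Their method, based on Inexact Restoration (IR) [14], interleaves the two tasks. It is an alternative to what they call the obvious algorithm, which finishes with $y$ before starting with $x$. They observed that the problem is a game in which one player ignores the other, and suggested that IR could lead to complexity results for equilibrium problems.

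The analysis in [4] assumes that $h$ can always be reduced by a fixed factor, while $f$ increases by at most a multiple of $h$. This makes the disturbance suffered by the second player summable. We ask what happens when the first player also has a general nonconvex problem, and when there are more players. Does interleaving still help, and what is the best way to do it?

Let $\mathcal G$ be a directed graph without loops on $n$ players. The problem of player $p$ is

$$\text{Minimize (with respect to }x_p)\ \ f_p(x)\quad\text{subject to }x_p\in X_p, \tag{1}$$

where $X_p$ is closed and convex, and $f_p$ depends only on $x_p$ and on the actions of players with an arc to $p$. The costs are bounded, Lipschitz, and have Lipschitz gradients (Assumption A1 below). Define

$$r_p(x)=\|x_p-P_{X_p}(x_p-\nabla_pf_p(x))\|,\qquad r(x)^2=\sum_{p=1}^n r_p(x)^2 .$$

First-order Nash equilibria are the zeros of $r$. If $\mathcal G$ is acyclic, its *depth* $m$ is the number of players on a longest directed path. Acyclic dependence occurs, for example, when the layers of a network are trained with separate objectives [3], and when each principal component is computed relative to the preceding ones [8].

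An *algorithm* knows $\mathcal G$ and the sets $X_p$. At iteration $k$ it chooses $x^k\in X=\prod_pX_p$ and receives the values and full gradients of all costs at $x^k$. It may use randomization and unlimited memory and computation. We measure it by

$$R_K=\sum_{k=1}^K r(x^k)^2,\qquad \mathcal R_K(\mathcal G)=\inf_{\text{algorithms}}\ \sup_{\text{games on }\mathcal G}\ \mathbb E R_K, \tag{2}$$

where the supremum includes all dimensions and action sets. Every evaluated point is charged. This is the model of repeated play, and of a process that must operate while it is being tuned. At iteration $k$, player $p$ could have saved at least $r_p(x^k)^2/2$ by one unilateral gradient step.

Our main result is that $\mathcal R_K(\mathcal G)=\Theta(K^{\rho_m})$ for every acyclic graph of depth $m$, where

$$\rho_1=0,\qquad \rho_2=\frac13,\qquad \rho_{m+2}=\frac2{5-\rho_m}. \tag{3}$$

If $\mathcal G$ has a directed cycle, then $\mathcal R_K(\mathcal G)=\Theta(K)$. The table compares (3) with the exact exponents of two natural strategies.

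| Depth $m$ | 2 | 3 | 4 | 5 | 6 | Limit |
|---|---|---|---|---|---|---|
| Optimal, attained by IR | 1/3 | 2/5 | 3/7 | 10/23 | 7/16 | $(5-\sqrt{17})/2$ |
| Obvious algorithm, best tolerance | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Simultaneous gradient play | 1/2 | 3/4 | 7/8 | 15/16 | 31/32 | 1 |

We also settle the corresponding question with two tolerances. Let $m\ge2$, let $\varepsilon$ and $\eta/\varepsilon$ be small, and consider algorithms that achieve $r\le\eta$ within a dimension-independent number of iterations. The optimal worst-case number of preceding iterations with $r>\varepsilon$ has order

$$J_m(\eta,\varepsilon)=\min\left\{\eta^{-2},\ \eta^{-1}\varepsilon^{-\min\{m,3\}}\right\}. \tag{4}$$

In [4], the count associated with one tolerance is independent of the other. Formula (4) shows that this independence is impossible in the present model.

The quantity $R_K$ is the local regret of Hazan, Singh, and Zhang [11], with window one, summed over the players. Against arbitrary sequences of functions it can grow linearly. Related stationarity-based regrets are studied in [9, 10]. Positive results for interacting problems use, for instance, bounds on the variation of a potential [1], summable perturbations from earlier layers [3], or Polyak–Łojasiewicz conditions [7]. Our Lemma 2.1 is a variation estimate of this familiar type. The description of games by graphs follows [13], and restoring the optimality of followers is the idea behind IR for bilevel programming [2]. Our lower bounds use chains of hidden directions, as in [6], and a hidden descending path surrounded by a backward slope, as in [12, 15]. We are not aware of earlier sharp bounds for (2) in terms of the graph.

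Section 2 presents the algorithm and the upper bounds. Section 3 proves the lower bounds and analyzes the two other strategies. Section 4 discusses the scope of the results.

**Notation.** Norms are Euclidean, $P_C$ is the projection onto $C$, and $u_+=\max\{u,0\}$. Balls are closed and centered at the origin. Constants in $O$, $\Omega$, and $\Theta$ depend only on $n$.

## 2 Main algorithm

All games in this paper satisfy the following normalization.

**Assumption A1** *Each $X_p$ is a nonempty closed convex subset of a Euclidean space. Each $f_p$ is continuously differentiable on a neighborhood of $X$ and, for all $x,x'\in X$,*

$$0\le f_p(x)\le1,\qquad \|\nabla f_p(x)\|\le1,\qquad \|\nabla f_p(x)-\nabla f_p(x')\|\le\|x-x'\|.$$

Projections are nonexpansive. Hence $r_p\le1$, and the joint residual of any set of players is Lipschitz with constant $L=2+\sqrt n$.

In this section, $\mathcal G$ is acyclic with depth $m$. The *level* of a player is the number of players on a longest path ending at it. Every arc goes from a lower to a higher level. Let $\pi_i(x)^2$ be the sum of $r_p(x)^2$ over level $i$.

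In a *step of level $i$*, every player of that level replaces $x_p$ by $P_{X_p}(x_p-\nabla_pf_p(x))$. The length of this step is $\pi_i(x)$. Our first lemma bounds the activity of a level by the motion of the preceding ones.

**Lemma 2.1** *Consider consecutive iterations in each of which every level either steps or rests. Let $\Lambda$ be the total distance traveled by levels $1,\dots,i-1$. The sum of $\pi_i(x^k)^2$ over the steps of level $i$ is at most $2n(1+\Lambda)$. If $\pi_i(x^k)>\delta$ at all these steps, their number is at most $2n(1+\Lambda)/\delta^2$ and their total length is at most $2n(1+\Lambda)/\delta$.*

*Proof:* Let $F_i$ be the sum of the costs of level $i$. It takes values in $[0,n]$, is $n$-Lipschitz, and does not depend on higher levels. Players of the same level do not interact. Therefore, with lower levels fixed, a step decreases $F_i$ by at least $\pi_i^2/2$. The motion of lower levels increases $F_i$ by at most $n\Lambda$ in total. Telescoping proves the first claim. The others follow from $1\le\pi_i^2/\delta^2$ and $\pi_i\le\pi_i^2/\delta$. $\square$

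Define

$$a_1=0,\qquad a_2=1,\qquad a_j=2-\frac2{3+a_{j-2}}\quad(j\ge3). \tag{5}$$

Since $a_1<a_2<a_3$ and the map in (5) is increasing, the sequence increases. Its limit is $(\sqrt{17}-1)/2$. Substitution in (3) gives $\rho_j=a_j/(2+a_j)$.

The quantity $\eta^{-a_j}$ will be the price of bringing $j$ levels to tolerance $\eta$. The reason for (5) is the following. The leading level may need $\eta^{-2}$ steps and travel a distance $\eta^{-1}$. If the others are kept at tolerance $\varepsilon$, they accumulate $\eta^{-2}\varepsilon^2$, and they must be restored $(\eta\varepsilon)^{-1}$ times. A displacement $\varepsilon$ of the first level can force a unit displacement of the second. This gives the remaining $j-2$ levels an entirely new problem, whose price is $\varepsilon^{-a_{j-2}}$. Balancing the two expenses gives (5).

**Algorithm 2.1.** Let $x^1\in X$ be given and set $e\leftarrow0$. Level $m$ takes a step at *every* iteration. The other levels are controlled as follows.

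**Step 1.** Set $\eta=2^{-e/(2+a_m)}$ and call $\mathrm{IR}(m,\eta)$.

**Step 2.** Let levels $1,\dots,m-1$ rest for $2^e$ iterations. Set $e\leftarrow e+1$ and go to Step 1.

**Algorithm 2.2.** *Procedure* $\mathrm{IR}(j,\eta)$. Set $i=m-j+1$. The procedure controls levels $i,\dots,m-1$.

**Step 0.** If $j=1$, return. If $j=2$, take steps of level $i$ while $\pi_i>\eta$, and return. Otherwise, set $\varepsilon=\eta^{1/(3+a_{j-2})}$.

**Step 1.** *Restoration phase.* Take steps of level $i+1$ while $\pi_{i+1}>\varepsilon$. Then call $\mathrm{IR}(j-2,\varepsilon)$.

**Step 2.** *Optimization phase.* Take steps of level $i$ while $\pi_i>\eta$ and the distance it has traveled in this phase is less than $\varepsilon$.

**Step 3.** If $\pi_i>\eta$, go to Step 1. Otherwise, call $\mathrm{IR}(j-1,\eta)$ and return.

Each gradient step ordered by Algorithm 2.2 uses one iteration, which is charged at the point from which the step is taken. The tests use residuals at the current point and require no additional evaluations.

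**Lemma 2.2** *Let $1\le j\le m$ and $0<\eta\le1$. From any starting point, $\mathrm{IR}(j,\eta)$ returns after $O(\eta^{-2})$ iterations, and every level it controls then has residual at most $\eta$. The distance traveled by these levels and their accumulated squared residuals during the call are both $O(\eta^{-a_j})$.*

*Proof:* The case $j=1$ is empty, and $j=2$ follows from Lemma 2.1. Let $j\ge3$ and argue by induction. Put

$$U=\eta^{-a_j}=\eta^{-2}\varepsilon^2=\eta^{-1}\varepsilon^{-1-a_{j-2}},$$

and note that $\varepsilon^{-3}\le\eta^{-1}\le U$.

Lower levels rest throughout the call. By Lemma 2.1, level $i$ takes $O(\eta^{-2})$ steps, whose lengths have sum $O(\eta^{-1})$ and whose squared lengths have sum $O(1)$. Every optimization phase except the last covers a distance of at least $\varepsilon$. So there are $O(\eta^{-1}\varepsilon^{-1})$ restoration phases, and each lasts $O(\varepsilon^{-2})$ iterations.

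Apply Lemma 2.1 to level $i+1$ over all these phases together, with $\Lambda=O(\eta^{-1})$. This level takes $O(\eta^{-1}\varepsilon^{-2})$ steps. Their lengths have sum $O(\eta^{-1}\varepsilon^{-1})$, and their squared lengths have sum $O(\eta^{-1})$.

Including the final call, the number of iterations is $O(\eta^{-2}+\eta^{-1}\varepsilon^{-3})=O(\eta^{-2})$. The distance traveled is

$$O\left(\eta^{-1}+\eta^{-1}\varepsilon^{-1}(1+\varepsilon^{-a_{j-2}})+\eta^{-a_{j-1}}\right)=O(U).$$

The final call leaves $\pi_i\le\eta$ unchanged and brings the other controlled levels to tolerance $\eta$. It remains to add the squared residuals.

*Optimization phases.* Level $i$ contributes $O(1)$. The other controlled levels have residual at most $(1+L)\varepsilon$, because they were restored to tolerance $\varepsilon$ and do not depend on level $m$. They contribute $O(\eta^{-2}\varepsilon^2)=O(U)$.

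*Level $i$ during restoration.* Within one restoration phase, $\pi_i$ is constant. It equals the length of the next step of level $i$, except possibly in one phase, where it is at most $\eta$. Hence the sum of $\pi_i^2$ over the phases is $O(1)$, and the contribution is $O(\varepsilon^{-2})=O(U)$.

*Steps of level $i+1$ in Step 1.* That level contributes $O(\eta^{-1})$. Further controlled levels exist only if $j\ge4$. They contribute $O(1)$ per step, hence $O(\eta^{-1}\varepsilon^{-2})$. This is $O(U)$, since $a_{j-2}\ge1$ for $j\ge4$.

*Recursive calls in Step 1.* In each call, level $i+1$ contributes $\varepsilon^2O(\varepsilon^{-2})=O(1)$, and the further controlled levels contribute $O(\varepsilon^{-a_{j-2}})$. The total is $O(U)$.

*Final call.* Level $i$ contributes $O(1)$, and the others contribute $O(\eta^{-a_{j-1}})=O(U)$. $\square$

We can now bound the accumulated residual. Algorithm 2.1 receives neither a horizon nor a final tolerance.

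**Theorem 2.1** *Suppose that Assumption A1 holds and that $\mathcal G$ is acyclic with depth $m$. Then Algorithm 2.1 satisfies $R_K=O(K^{\rho_m})$ for all $K\ge1$.*

*Proof:* For $m=1$, use Lemma 2.1. Let $m\ge2$. In the pass with index $e$, levels $1,\dots,m-1$ accumulate

$$O(\eta^{-a_m}+2^e\eta^2)=O(2^{e\rho_m})$$

in squared residuals, and the distance they travel has the same bound. The first $K$ iterations involve only passes with $2^e\le K$. Since $\rho_m>0$, both totals are $O(K^{\rho_m})$. Level $m$ steps at every iteration, so Lemma 2.1 gives the same bound for its squared residuals. $\square$

If we only count the iterations that violate a tolerance, recursion is unnecessary.

**Theorem 2.2** *Suppose that Assumption A1 holds, that $\mathcal G$ is acyclic with depth $m\ge2$, and that $0<4\eta\le\varepsilon\le1$. There is a deterministic algorithm that achieves $r\le\eta$ in $O(\eta^{-2})$ iterations, of which $O(J_m(\eta,\varepsilon))$ have $r>\varepsilon$.*

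*Proof:* If $J_m=\eta^{-2}$, bring the levels successively to tolerance $\eta/m$ and use Lemma 2.1. Assume now that $J_m<\eta^{-2}$.

For $m=2$, let level 1 step until $\pi_1\le\eta/2$, and let level 2 step at every iteration. By Lemma 2.1, $r\le\eta$ is achieved in $O(\eta^{-2})$ iterations, and the squared lengths of all steps have sum $O(\eta^{-1})$. If $r>\varepsilon$, some level takes a step longer than $\varepsilon/2$. This happens $O(\eta^{-1}\varepsilon^{-2})$ times.

For $m\ge3$, treat $i=1,\dots,m$ in order, taking steps of level $i$ until $\pi_i\le\eta/m$. Before starting, and whenever level $i$ has traveled at least $\varepsilon/(4L)$ since the last restoration, bring levels $i+1,\dots,m$ successively to tolerance $\varepsilon/(4m)$. The restorations use $O(\eta^{-1}\varepsilon^{-3})$ iterations. There are $O(\eta^{-2})$ other iterations, and in each of them

$$r\le\eta+\pi_i+\varepsilon/2\le\pi_i+3\varepsilon/4 .$$

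By Lemma 2.1, only $O(\varepsilon^{-2})$ of these have $r>\varepsilon$. $\square$

## 3 Lower bounds for arbitrary algorithms

We construct games on a directed path. They are games on any graph that contains the path, if the remaining players have constant costs.

There are two kinds of players. A *driver* must discover a long sequence of hidden directions, and each discovery requires a prescribed position of one of its variables. An *amplifier* turns small displacements of this variable into unit displacements. These select a new problem for the next driver.

For a function $F$ on a closed convex set $C$, write $\operatorname{res}(F;x)=\|x-P_C(x-\nabla F(x))\|$. We use three elementary facts. On a product set, this residual is at least the residual of each factor. Multiplying $F$ by $\mu\in(0,1]$ leaves at least $\mu$ times the residual [5, Lemma 2.2]. Finally, with $g=\nabla F(x)$,

$$\langle g,x-x'\rangle\le\operatorname{res}(F;x)\,(\|g\|+\|x-x'\|)\quad\text{for all }x'\in C. \tag{6}$$

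To prove (6), let $\bar x=P_C(x-g)$. The projection inequality gives $\langle g,\bar x-x'\rangle\le\langle x-\bar x,\bar x-x'\rangle\le\|x-\bar x\|\|x-x'\|$. Now add $\langle g,x-\bar x\rangle$.

We begin with a single problem for a driver. Define

$$\omega(u)=\begin{cases}\cos^2(\pi u/2),&|u|\le1,\\0,&|u|>1,\end{cases}\qquad I(u)=\int_{-\infty}^u\omega,\qquad \varphi(s)=(2s-1)_+^2 .$$

These functions have Lipschitz derivatives. Moreover, $0\le I\le1$ and $\sum_{j\in\mathbb Z}\omega(u-j)=1$.

Let $q,B$ be positive integers and $N=qB$. Take unit vectors $u_1,\dots,u_N\in\mathbb R^d$, called *links*, and orthonormal vectors $e_1,\dots,e_B$ in another Euclidean space. In the latter space, the curve

$$\gamma(t)=q\sum_{b=1}^B\omega(t/q-b)\,e_b$$

satisfies $\gamma(bq)=qe_b$, $\|\gamma\|\le q$, and $\|\gamma'\|\le3$. Its derivative has an absolute Lipschitz constant.

The variable $\xi=(t,y,z_1,\dots,z_N)$ ranges over the product set $Z$ defined by $0\le t\le N$, $\|y\|\le q$, and $\|z_j\|\le1$. Put $s_0=1$ and $s_j=\langle z_j,u_j\rangle$ for $j\ge1$. A *chain* is a function

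$$H(\xi)=t-2\sum_{j=0}^NI(t-j)\varphi(s_j)+\sqrt{1+\|y-\gamma(t)\|^2}-\kappa Q(\xi), \tag{7}$$

where

$$Q(\xi)=\omega\big(\|y-\gamma(t)\|^2\big)\sum_{j=1}^N\omega\Big(\frac{t-j}2\Big)\Big[\varphi(s_{j-1})(1+s_j)+\varphi(s_j)(1+s_{j-1})\Big].$$

The next lemma shows that a chain cannot be made approximately stationary without using its last link.

**Lemma 3.1** *There are absolute constants $\kappa,c_1,C_1>0$ such that, on $Z$, $|H|\le C_1N$, $\|\nabla H\|\le C_1\sqrt N$, and $\nabla H$ is $C_1$-Lipschitz. Moreover, $\operatorname{res}(H;\xi)\ge c_1$ whenever $s_N\le1/2$.*

*Proof:* At most four terms of $Q$ are nonzero at any point. So its first derivatives, and almost everywhere its second derivatives, have absolute bounds. Choose $\kappa\in(0,1]$ such that $\kappa|\partial_tQ|\le1/100$ and $\kappa\|\nabla_yQ\|\le1/100$.

The Hessian of the sum in (7) has a block diagonal part in $z$, with bounded blocks. At most two terms of that sum have derivatives involving $t$. The square root has bounded first and second derivatives. Thus $\nabla H$ has an absolute Lipschitz constant, and its component in each of the $N+2$ factors is absolutely bounded. Together with $q\le N$, this proves the three bounds.

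Suppose that $\operatorname{res}(H;\xi)<c_1$. By (6), the derivative of $H$ along any feasible displacement of one factor, of length at most 2, is at least $-\delta$, where $\delta$ is an absolute multiple of $c_1$. Choose $c_1$ so that $\delta\le\kappa/1000$.

If $\|y-\gamma(t)\|\ge1/20$, move $y$ a distance $1/20$ toward $\gamma(t)$. The derivative is at most $-\frac1{20}(\frac1{25}-\frac1{100})<-\delta$. Hence $\|y-\gamma(t)\|<1/20$.

Choose $j\in\{1,\dots,N\}$ with $t\in[j-1,j]$. Both factors $\omega$ that multiply the $j$th bracket of $Q$ are at least $1/2$, and every term of $H$ is nonincreasing in each $s_l$. Moving $z_j$ to $u_j$, or $z_{j-1}$ to $u_{j-1}$, therefore gives

$$\varphi(s_{j-1})(1-s_j)\le4\delta/\kappa,\qquad \varphi(s_j)(1-s_{j-1})\le4\delta/\kappa .$$

For $j=1$, the second inequality is trivial. If one of $\varphi(s_{j-1}),\varphi(s_j)$ is at least $1/4$, these inequalities show first that the other is at least $3/4$, and then that both are. So either both are less than $1/4$, or both are at least $3/4$. Furthermore,

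$$\partial_tH=1-2\big[\omega(t-j+1)\varphi(s_{j-1})+\omega(t-j)\varphi(s_j)\big]+E,\qquad |E|\le\frac3{20}+\frac1{100}<\frac14,$$

and the two weights add up to one.

In the first case, $\partial_tH\ge1/4$. Also $j\ge2$, because $\varphi(s_0)=1$. Decreasing $t$ by one is feasible and gives a contradiction. In the second case, $\partial_tH\le-1/4$, and increasing $t$ by one gives a contradiction if $j<N$. Thus $j=N$ and $s_N>1/2$. $\square$

Set $\eta=N^{-1/2}$ and $\widehat H(x)=\eta^2H(x/\eta)$ for $x\in\eta Z$. The values, gradient, and gradient Lipschitz constant of $\widehat H$ have absolute bounds, and its residual is $\eta$ times that of $H$. We continue to describe points by the unscaled variables $t,y,z$. The actual variable $\bar y=\eta y$, which ranges over a ball of radius $\sigma=q\eta$, is called the *output*.

A driver has a finite family of chains $H_\beta$, $\beta\in\mathcal B$, on the same set $Z$. An *input* $w$ in the unit ball of $\mathbb R^{\mathcal B}$ selects among them. Simply multiplying each chain by a cutoff would allow an algorithm to explore it, almost free of charge, where the cutoff is tiny. We prevent this with one additional variable $v\in\mathbb R$.

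Fix smooth functions with the following properties:

- $S$ is 1-periodic, and $S'(v)=1$ when $\operatorname{dist}(v,\mathbb Z)\ge1/10$.
- $\theta:\mathbb R\to[0,1]$ is 1-periodic. It equals one when $\operatorname{dist}(v,\frac12+\mathbb Z)\le1/10$, and zero when this distance is at least $1/5$.
- $\chi:\mathbb R\to[0,1]$ vanishes on $(-\infty,3/4]$ and equals one on $[4/5,\infty)$.
- $\lambda:\mathbb R\to[0,1]$ vanishes on $(-\infty,4/5]$ and equals one on $[5/6,\infty)$.

The driver chooses $(v,x)\in\mathbb R\times\eta Z$ and has cost

$$S(v)+\sum_{\beta\in\mathcal B}\Big\{\lambda(w_\beta)\big[S(v-\tfrac12)-S(v)\big]+\kappa'\chi(w_\beta)\theta(v)\widehat H_\beta(x)\Big\}. \tag{8}$$

Here $\kappa'\in(0,1]$ is an absolute constant such that $\kappa'|\theta'\widehat H_\beta|\le1/2$. At most one coordinate of $w$ is at least $3/4$, so locally at most one summand is nonzero. Consequently, the values, gradient, and gradient Lipschitz constant of (8), jointly in $(v,x,w)$, have absolute bounds.

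**Lemma 3.2** *There is an absolute $c_2>0$ with the following property. Suppose that $s_N\le1/2$ for chain $\beta$, and that either $\chi(w_\beta)\theta(v)>0$ or $w_\beta\ge5/6$. Then the residual of the driver is at least $c_2\eta$.*

*Proof:* If $\chi(w_\beta)\theta(v)=1$, the residual in $x$ is at least $\kappa'c_1\eta$, by Lemma 3.1. Otherwise, it suffices to prove

$$(1-\lambda(w_\beta))S'(v)+\lambda(w_\beta)S'(v-\tfrac12)=1, \tag{9}$$

since the derivative of (8) in the unconstrained variable $v$ is then at least $1/2$.

Suppose that $0<\chi(w_\beta)\theta(v)<1$. Then $S'(v)=1$. Either $\chi(w_\beta)<1$, which implies $\lambda(w_\beta)=0$, or $\theta(v)<1$, which implies $S'(v-\frac12)=1$. Both alternatives give (9).

Suppose instead that $w_\beta\ge5/6$. Then $\chi(w_\beta)=\lambda(w_\beta)=1$ and $\theta(v)<1$, and (9) follows again. $\square$

We now connect $D$ drivers. Their parameters $\eta_\ell,\sigma_\ell\in(0,1]$ must make

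$$q_\ell=\sigma_\ell/\eta_\ell\quad\text{and}\quad B_\ell=1/(\sigma_\ell\eta_\ell)$$

positive integers, and must satisfy

$$q_\ell\ge200\quad\text{and}\quad\eta_{\ell+1}\le\sigma_\ell\qquad(\ell<D). \tag{10}$$

Each chain of driver $\ell$ has $N_\ell=\eta_\ell^{-2}$ links. Driver 1 has one chain, the *root*, and constant input $w=1$. The other index sets are $\mathcal B_{\ell+1}=\mathcal B_\ell\times\{1,\dots,B_\ell\}$. The output of driver $\ell$ lies in $\mathbb R^{\mathcal B_{\ell+1}}$, and the curve of its chain $\beta$ uses the coordinate vectors $e_{(\beta,b)}$.

For $\ell<D$, we call the chain $(\beta,b)$ of driver $\ell+1$ a *child* of $\beta$. Link $j$ of $\beta$ is *attached* to this child if $bq_\ell-q_\ell/200\le j\le bq_\ell$. Each child has at least $q_\ell/200$ attached links, and no link is attached to two children.

If $\sigma_\ell=1$, the output of driver $\ell$ is the input of driver $\ell+1$. If $\sigma_\ell<1$, we insert an amplifier between them. It chooses $w$ in the unit ball and has cost

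$$\frac{\sigma_\ell}2\|w\|^2-\langle w,\bar y\rangle, \tag{11}$$

where $\bar y$ is the output of driver $\ell$. Its action $w$ is the input of driver $\ell+1$.

Finally, replace every cost $f$ by $(C+f)/(2C)$, with a large absolute constant $C$. The resulting game is defined on a path and satisfies Assumption A1. Residuals have decreased by at most an absolute factor.

To describe what an algorithm knows, call all links initially *undiscovered*. An iteration *discovers* link $j$ of chain $\beta$ if this is the first undiscovered link of $\beta$ and, at the evaluated point,

$$\chi(w_\beta)\,\theta(v)\,\omega\big(\|y-\gamma(t)\|^2\big)\,\omega\Big(\frac{t-j}2\Big)\,\varphi(s_{j-1})>0. \tag{12}$$

Here $\gamma$ and $s_{j-1}$ are those of $\beta$. An iteration discovers at most one link per driver. We call it *lucky* if $s_j>1/2$ for some link, of any chain, that was undiscovered before the iteration.

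**Lemma 3.3** *For every $K$ and every algorithm, the dimension $d$ and the links can be chosen so that, with probability at least $1/2$, none of the first $K$ iterations is lucky.*

*Proof:* Let $T$ be the total number of links and put $d=6KT$. Draw the links independently and uniformly from the coordinate vectors of $\mathbb R^d$.

Consider a simulated run. At each iteration, first record its discoveries. Then answer with the values and gradients obtained by replacing all links that remain undiscovered by zero. Queries, discoveries, and answers in this run use only discovered links. So, conditionally on the past, the undiscovered links remain uniform. A vector in the unit ball has at most three coordinates greater than $1/2$. Hence the probability of a lucky iteration among the first $K$ is at most $3KT/d=1/2$.

We claim that the simulated answer is correct at an iteration that is not lucky. Let link $j$ of some chain remain undiscovered after that iteration. Every term of the costs that involves this link contains as a factor $\varphi(s_j)$, $\varphi(s_{j+1})$, or the product in (12). The first two vanish, because the iteration is not lucky. If the third were positive, then $j=1$ or link $j-1$ would have been discovered earlier. The iteration would then have discovered link $j$.

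Thus the relevant factor vanishes, both in the true game and after the replacement. It is a nonnegative differentiable function, so its gradient vanishes too. This proves the claim.

The true and simulated runs therefore have the same queries up to and including the first lucky one. Averaging over the links gives a fixed choice with the required property. $\square$

Call a chain *open* at iteration $k$ if its last link was not discovered before $k$. The next lemma collects the charges that an algorithm cannot avoid.

**Lemma 3.4** *There is an absolute $c>0$ such that, at every iteration $k$ that is not lucky:*

1. *If the root is open, then $r(x^k)\ge c\eta_1$.*
2. *If a link of driver $\ell$ is discovered, then $r(x^k)\ge c\eta_\ell$.*
3. *If a link of driver $\ell$ attached to an open child is discovered, then $r(x^k)\ge c\eta_{\ell+1}$.*

*Proof:* Every open chain has $s_N\le1/2$. So items 1 and 2 follow from Lemma 3.2.

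For item 3, let $\beta'$ be the child and write $q=q_\ell$, $\sigma=\sigma_\ell$. By (12), $|t-j|<2$ and $\|y-\gamma(t)\|<1$. Since $q\ge200$,

$$\|y-qe_{\beta'}\|\le1+3(2+q/200)\le q/20 .$$

Equivalently, $\|\bar y-\sigma e_{\beta'}\|\le\sigma/20$.

Let $w$ be the input of driver $\ell+1$ and put $\zeta=\|w-e_{\beta'}\|$. If $\zeta\le1/6$, then $w_{\beta'}\ge5/6$, and Lemma 3.2 applies to that driver. This is always the case when $\sigma=1$. Otherwise there is an amplifier, and the gradient $g=\sigma w-\bar y$ of (11) satisfies $\|g\|\le2$ and

$$\langle g,w-e_{\beta'}\rangle\ge\sigma\zeta(\zeta-1/20)\ge\sigma/60 .$$

By (6), its residual before normalization is at least $\sigma/240\ge\eta_{\ell+1}/240$. $\square$

### 3.1 Accumulated residual

We can now determine (2) for every graph.

**Theorem 3.1** *Consider the games on $\mathcal G$ that satisfy Assumption A1. If $\mathcal G$ is acyclic with depth $m$, then*

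$$\mathcal R_K(\mathcal G)=\Theta(K^{\rho_m}).$$

*If $\mathcal G$ has a directed cycle, then $\mathcal R_K(\mathcal G)=\Theta(K)$.*

*Proof:* In the acyclic case, Theorem 2.1 gives the upper bound. For the lower bound, take $D=\lfloor m/2\rfloor+1$. Starting from $\eta_1<1$, define, for $\ell<D$,

$$\sigma_\ell=\eta_{\ell+1}=\begin{cases}\eta_\ell^{1/(3+a_{m-2\ell})},&2\ell<m,\\ 1,&2\ell=m,\end{cases} \tag{13}$$

and set $\sigma_D=\eta_D$. There are $\lceil m/2\rceil-1$ amplifiers, so the path has exactly $m$ players.

The exponents in (13) are rational. Hence there is a positive integer $\nu$, depending only on $m$, such that $\eta_1=M^{-\nu}$ makes all $q_\ell,B_\ell$ nonnegative integer powers of $M$, with $q_\ell\ge M$ for $\ell<D$. Take the smallest integer $M\ge200$ with $M^{\nu(2+a_m)}\ge K$. Then (10) holds and

$$\eta_1=\Theta\big(K^{-1/(2+a_m)}\big). \tag{14}$$

Given an algorithm, choose the game of Lemma 3.3 and consider a run whose first $K$ iterations are not lucky. Call a chain *completed* if all its links are discovered in these iterations. If the root is not completed, item 1 of Lemma 3.4 gives $R_K\ge c^2K\eta_1^2$.

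Suppose that the root is completed. To each link discovered at an iteration $k\le K$, assign the charge $r(x^k)^2$. Define

$$W_D=1,\qquad W_\ell=B_\ell\min\{q_\ell\eta_{\ell+1}^2,\ W_{\ell+1}\}.$$

We claim that the links of a completed chain of driver $\ell$, together with those of its descendants, carry a total charge of at least $c^2W_\ell/200$.

For $\ell=D$, item 2 gives at least $N_Dc^2\eta_D^2=c^2$. For $\ell<D$, consider each of the $B_\ell$ children. If the child is completed, it and its descendants carry at least $c^2W_{\ell+1}/200$, by induction. If it is not, it is open throughout, and item 3 shows that the links attached to it carry at least $c^2q_\ell\eta_{\ell+1}^2/200$. These sets of links are disjoint for different children, which proves the claim.

Next, $W_\ell=\eta_\ell^{-a_{m-2\ell+2}}$ for $\ell\le\lceil m/2\rceil$. For odd $m$, the initial case is $W_D=1$. For even $m$, it is $W_{D-1}=\eta_{D-1}^{-1}$. For the backward induction step, (13) gives

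$$q_\ell\eta_{\ell+1}^2=\eta_{\ell+1}^3/\eta_\ell=\eta_{\ell+1}^{-a_{m-2\ell}}=W_{\ell+1}.$$

Therefore $W_\ell=\eta_\ell^{-2}\eta_{\ell+1}^2$, which is the asserted value by (5).

Each iteration is charged at most $D$ times. Thus, with probability at least $1/2$,

$$R_K\ge\frac{c^2}{200D}\min\{K\eta_1^2,\ \eta_1^{-a_m}\}.$$

By (14), the right-hand side is $\Omega(K^{\rho_m})$.

Finally, suppose that players $1,\dots,l$ form a directed cycle. Give them scalar unconstrained actions and put $\delta_p=x_p-x_{p-1}$, where $x_0=x_l$. Take $f_1=(1+\sin\delta_1)/2$ and $f_p=(1+\cos\delta_p)/2$ for $2\le p\le l$. Assumption A1 holds. Since $\sum_p\delta_p=0$,

$$2\sum_{p=1}^lr_p=|\cos\delta_1|+\sum_{p=2}^l|\sin\delta_p|\ge|\cos\delta_1|+|\sin\delta_1|\ge1 .$$

This game has no equilibrium, and $r^2\ge1/(4l)$ everywhere. The bound $R_K\le nK$ holds in every game. $\square$

### 3.2 Number of inaccurate iterations

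Two drivers suffice to show that Theorem 2.2 is sharp. The horizon $K$ below may be arbitrarily large, but it is fixed before the dimension.

**Theorem 3.2** *There is an absolute $c_0>0$ with the following property. Let $\mathcal G$ be acyclic with depth $m\ge2$, and let $0<\varepsilon\le c_0$ and $0<\eta\le c_0\varepsilon$. For every $K$ and every algorithm, there is a game satisfying Assumption A1 on which, with probability at least $1/2$, one of the following holds:*

1. *None of the first $K$ iterations has $r\le\eta$.*
2. *The first iteration with $r\le\eta$ is preceded by at least $c_0J_m(\eta,\varepsilon)$ iterations with $r>\varepsilon$.*

*Proof:* Take $D=2$. With $c$ from Lemma 3.4, let $\eta_1,\eta_2$ be the smallest powers of $1/2$ such that $c\eta_1>\eta$ and $c\eta_2>\varepsilon$. Put $\sigma_2=\eta_2$. Set $\sigma_1=1$ if $m=2$, and $\sigma_1=\eta_2$ if $m\ge3$. For small $c_0$, the parameters are admissible and the path has $\min\{m,3\}$ players.

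Use Lemma 3.3 and consider a run with no lucky iteration among the first $K$. Suppose that $r\le\eta$ first occurs at $k\le K$. By item 1 of Lemma 3.4, all links of the root were discovered before $k$.

If a child is still open at $k$, the discoveries of its attached links give at least $q_1/200$ earlier iterations with $r>\varepsilon$. Otherwise, the discoveries of its own links give $\eta_2^{-2}$ such iterations. No iteration is counted more than twice. Their number is therefore at least

$$\frac{B_1}{400}\min\{q_1,\eta_2^{-2}\}=\frac1{400}\min\{\eta_1^{-2},\ \eta_1^{-1}\sigma_1^{-1}\eta_2^{-2}\}.$$

This is at least an absolute multiple of $J_m(\eta,\varepsilon)$. $\square$

### 3.3 Simultaneous and sequential gradient methods

In *simultaneous gradient play*, all levels step at every iteration. In the *obvious algorithm* with tolerance $\eta$, the levels are treated in order. Each one steps until its residual is at most $\eta$, and rests at all other times. Both methods use the unit steps of Section 2.

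**Theorem 3.3** *Let $\mathcal G$ be acyclic with depth $m$. In the worst case over starting points and games satisfying Assumption A1:*

1. *Simultaneous gradient play has $R_K=\Theta(K^{1-2^{1-m}})$. As $\eta\to0$, it needs $\Theta(\eta^{-2^m})$ iterations to achieve $r\le\eta$ for the first time.*
2. *For $m\ge2$, the obvious algorithm, with the best tolerance for the horizon $K$, has $R_K=\Theta(K^{1/2})$.*

*Proof:* For gradient play, let $A_i=\sum_{k\le K}\pi_i(x^k)^2$. Level $i$ travels at most $\sqrt{KA_i}$. Lemma 2.1 gives

$$A_i\le2n\Big(1+\sum_{j<i}\sqrt{KA_j}\Big),$$

so $A_i=O(K^{1-2^{1-i}})$ by induction. Since $\min_{k\le K}r(x^k)^2\le R_K/K$, both upper bounds in item 1 follow.

For the lower bounds, choose $\psi:\mathbb R\to[0,1]$ whose derivative equals $-1/2$ on $[0,1]$, vanishes outside $[-1/2,3/2]$, and is continuous and affine on the two remaining intervals. Put $\tau_i=K^{-2^{-i}}$. Along a longest path, take scalar unconstrained actions and

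$$f_1=\psi(\tau_1x_1),\qquad f_i=\frac{1-\sin(\tau_ix_i-x_{i-1})}2\quad(2\le i\le m).$$

Assumption A1 holds. Start at zero. Since $\tau_i^2=\tau_{i-1}$ and $K\tau_1^2=1$, induction gives $x_i^k=(k-1)\tau_i/2$ for $k\le K$. The last player has residual $\tau_m/2$ at all these iterations, which proves item 1.

The obvious algorithm has $R_K=O(\eta^{-2}+K\eta^2)$, which is $O(K^{1/2})$ for $\eta=K^{-1/4}$. Conversely, let $\tau=K^{-1/4}$, give the first two players of a longest path the costs $\psi(\tau x_1)$ and $\psi(x_2)$, and start at zero. If $\eta\ge\tau/2$, the first player never moves and accumulates $\sqrt K/4$. Otherwise it moves during at least the first $\lceil\sqrt K\rceil$ iterations, and the second player accumulates $1/4$ in each. $\square$

## 4 Final remarks

For the accumulated residual, IR is optimal in acyclic games, and it improves on the obvious algorithm by a power of $K$ at every depth greater than one. The way the problems are interleaved is decisive. Followers that react to every change amplify the motion of their predecessors, and from depth three onward this is worse than not interleaving at all. The optimal method restores them only occasionally, to a tolerance much coarser than that of the leader.

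Two restrictions should be kept in mind. First, Theorems 3.1 and 3.2 charge every evaluated point. They do not apply when trial points can be evaluated without being played. If only the time to find one approximate equilibrium matters, the obvious algorithm already has the optimal order $\eta^{-2}$. Second, the hard acyclic games have dimension polynomial in $K$, action sets of growing size, and one unconstrained variable per driver, in which the cost is periodic. We have not determined the rates in fixed dimension or on sets of uniformly bounded diameter.

Algorithm 2.1 uses the ordering of the levels and coordinates their phases. It remains open whether (3) can be attained by players who see only their own gradients and do not know the graph. The exponents for costs with Lipschitz Hessians, which would correspond to the cubic regularization case of [4], are also open.

## References

[1] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, On the convergence of no-regret learning dynamics in time-varying games, *Advances in Neural Information Processing Systems* 36, 2023.

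[2] R. Andreani, S. L. Castro, J. L. Chela, A. Friedlander, and S. A. Santos, An inexact-restoration method for nonlinear bilevel programming problems, *Computational Optimization and Applications* 43, pp. 307–328, 2009.

[3] E. Belilovsky, M. Eickenberg, and E. Oyallon, Decoupled greedy learning of CNNs, *International Conference on Machine Learning*, 2020.

[4] E. G. Birgin, N. Krejić, and J. M. Martínez, Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact, *Mathematics of Computation* 89, pp. 253–278, 2020.

[5] P. H. Calamai and J. J. Moré, Projected gradient methods for linearly constrained problems, *Mathematical Programming* 39, pp. 93–116, 1987.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[7] Y. Chao and J. Etesami, Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition, arXiv:2602.11835, 2026.

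[8] I. Gemp, B. McWilliams, C. Vernade, and T. Graepel, EigenGame: PCA as a Nash equilibrium, *International Conference on Learning Representations*, 2021.

[9] N. Hallak, A stationarity-based regret framework for time-varying nonconvex composite optimization, arXiv:2611.27218, 2026.

[10] N. Hallak, P. Mertikopoulos, and V. Cevher, Regret minimization in stochastic non-convex learning via a proximal-gradient approach, *International Conference on Machine Learning*, 2021.

[11] E. Hazan, K. Singh, and C. Zhang, Efficient regret minimization in non-convex games, *International Conference on Machine Learning*, 2017.

[12] P. Hubáček and E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, *SIAM Journal on Computing* 49, pp. 1128–1172, 2020.

[13] M. Kearns, M. L. Littman, and S. Singh, Graphical models for game theory, *Conference on Uncertainty in Artificial Intelligence*, 2001.

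[14] J. M. Martínez and E. A. Pilotta, Inexact restoration algorithms for constrained optimization, *Journal of Optimization Theory and Applications* 104, pp. 135–163, 2000.

[15] S. A. Vavasis, Black-box complexity of local minimization, *SIAM Journal on Optimization* 3, pp. 60–80, 1993.
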